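# The Value of Forecasts and Samples in Data-Driven Sequential Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far side information can improve the guarantees of Brown and Uru (2025) for discounted search with recall from an unknown i.i.d. distribution. We first give the searcher a forecast that may be wrong. She seeks a fraction $a$ of the full-information reward when the forecast is correct, and a fraction $r\le a$ in all cases. We show that this is possible for every discount factor $\delta$ if and only if $r\le a\log(1/a)$. Pandora's rule with a minimum and a maximum number of explorations attains this frontier. As $\delta\to1$, the same limit holds for every monotone hazard rate (MHR) forecast. In particular, no single policy retains both the known 37% guarantee for arbitrary distributions and the known 53% guarantee for MHR distributions. We then add historical samples from the true distribution. With enough samples, the frontier is exactly $a+\delta r=1$ for every $\delta$, so the maximin ratio equals $1/(1+\delta)$ and further samples do not improve it. As $\delta\to1$, this ratio is attained with $0.611/(1-\delta)$ samples and cannot be attained with $0.566/(1-\delta)$.

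## 1 Introduction

We consider a decision maker (DM) who faces the search problem of Weitzman (1979) with imperfect information about the distribution of values. Brown and Uru (2025) study the case in which she has no information. They show that a static policy, which fixes the number of explorations in advance, earns at least $1/e$ of the reward of an informed searcher, Pandora. They also show that no policy guarantees more than $1/(1+\delta)$, where $\delta$ is the discount factor. We ask how much the DM gains from two common kinds of information: a forecast that may be wrong, and a record of past values.

A policy is *$a$-consistent* if it earns a fraction $a$ of Pandora's reward whenever the forecast is correct. It is *$r$-robust* if it always earns a fraction $r$ (Lykouris and Vassilvitskii 2018). Without samples, the best trade-off that holds for all $\delta$ is $r=a\log(1/a)$ for $a\in[1/e,1]$, and this curve is within $1-\delta$ of the best trade-off at each fixed $\delta$ (Theorem 1). For example, lowering the worst-case guarantee from 36.8% to 34.6% raises the guarantee under a correct forecast to 50%. With at least $1/(1-\delta)$ samples, the best trade-off is exactly the line $a+\delta r=1$ (Theorem 3). The two frontiers meet the diagonal $a=r$ at $1/e$ and $1/(1+\delta)$, the two bounds of Brown and Uru.

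The closest work on forecasts is by Bai et al. (2025) and Kehne and Kesselheim (2025), who study finite-horizon stopping without recall or discounting. We borrow their idea of consulting the forecast only in the middle of three phases. Both papers leave a gap between their guarantees and their limits for general policies. Schlag and Zapechelnyuk (2021) study discounted search with recall, but require good performance after every history. Thresholds given by sample maxima appear in Correa et al. (2019) and Rubinstein et al. (2020). For a known distribution and a geometric horizon, a quantile threshold earns half of the hindsight optimum (Alijani et al. 2020).

Our main performance limit uses the Bayesian relaxation of Brown and Uru. Like their result for uniform distributions, it uses a Pareto prior on an unknown scale, a classical device in optimal stopping (Samuels 1981, Ferguson 1989). We use this prior to attach a tail of unknown probability to an arbitrary base distribution. All proofs are in the appendix.

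## 2 Model

Values $v_1,v_2,\dots$ are independent draws from $F\in\mathcal F_{\rm arb}$, the class of distributions on $[0,\infty)$ with finite positive mean. Let $M_t:=\max_{i\le t}v_i$. A DM who stops after $\tau\ge1$ explorations receives $\delta^\tau M_\tau$, where $\delta\in(0,1)$. She receives zero if she never stops. We write
$$\varepsilon:=1-\delta,\qquad \kappa:=\varepsilon/\delta .$$
The Pandora benchmark $V_F^*$ is the optimal expected reward when $F$ is known. It is the unique solution of
$$\kappa V=\mathbb E(v-V)^+, \tag{1}$$
and Pandora's rule attains it by stopping at the first value that is at least $V_F^*$ (Weitzman 1979).

Before searching, the DM receives a *forecast* $\hat F\in\mathcal F_{\rm arb}$ and $m\ge0$ independent *samples* from $F$. The samples are free and cannot be selected. A policy may depend on $\delta$, the forecast, the samples, the explored values and a random seed. Its *ratio* under $F$ is its expected reward divided by $V_F^*$.

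Consider a pair $(a,r)$ with $0<a\le1$ and $0\le r\le a$. The pair is *attainable* if some policy has ratio at least $a$ whenever $\hat F=F$, and at least $r$ for all $\hat F$ and $F$. The restriction $r\le a$ loses nothing, since an $r$-robust policy is also $r$-consistent.

The *maximin ratio* $R_{\delta,m}$ is the supremum of the attainable $r$. A forecast cannot help with this objective alone, so $R_{\delta,0}$ is the maximin ratio that Brown and Uru define for arbitrary distributions.

## 3 Attainable Ratios with a Forecast

We first design policies that use no samples. It is convenient to allow fractional numbers of explorations. Write a real $x\ge1$ as $n+f$, where $n=\lfloor x\rfloor$. Let $N_x$ equal $n+1$ with probability $f/(\delta+\varepsilon f)$ and $n$ otherwise. We generate all $N_x$ from one uniform random variable, so that $N_x$ is nondecreasing in $x$. Direct calculation gives
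$$d(x):=\mathbb E[\delta^{N_x-1}]=\frac{\delta^{n-1}}{1+\kappa f},\qquad \mathbb E[N_x\delta^{N_x-1}]=x\,d(x). \tag{2}$$
The function $d$ decreases continuously from $1$ to $0$.

For $x\in[1,1/\varepsilon]$, define $x'$ by $d(x')=\kappa(x-1)d(x)$, with $N_{x'}=\infty$ when $x=1$. Given a threshold $\theta>0$, the *clamped Pandora's rule* makes $N_x$ explorations and then continues until it holds a value of at least $\theta$ or has made $N_{x'}$ explorations.

**Proposition 1** *Let $\delta\in(0,1)$, $x\in[1,1/\varepsilon]$ and $\theta>0$. Then $x'\ge1/\varepsilon$. For every $F\in\mathcal F_{\rm arb}$, the expected reward of the clamped Pandora's rule is*

*(i) at least $\kappa(x-1)d(x)\,V_F^*$, and*

*(ii) at least $d(x)\,\theta$ if $\theta\le V_F^*$.*

With $\theta=V^*_{\hat F}$, the rule is $d(x)$-consistent. It therefore needs only one number from the forecast. The minimum search length protects the DM against a threshold that is too low, and the maximum protects her against one that is too high.

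**Performance Limits.** We next bound the guarantee of an arbitrary policy in terms of its behavior under any one distribution. For $\gamma>0$ and integers $t\ge1$, let
$$\varphi_\gamma(t):=\max_{k\ge t}\ \varepsilon(k+\gamma)\delta^{k-1},$$
where the maximum is over integers.

**Proposition 2** *Fix $\delta\in(0,1)$, $m\ge0$ and a forecast. Suppose a policy has ratio at least $r\ge0$ under every $F\in\mathcal F_{\rm arb}$. Let $S$ be its stopping time when the samples and values are drawn from some $G\in\mathcal F_{\rm arb}$. For every $b>0$, with $\gamma:=m+b$,*
$$r\le\sum_{t\ge1}\frac{m+b\,\mathbb P(S\ge t)}{(\gamma+t-1)(\gamma+t)}\,\varphi_\gamma(t). \tag{3}$$
*In particular,*
$$r+\varepsilon b\,\mathbb E[\delta^{S-1}]\le e^{\varepsilon(m+b+1)-1}. \tag{4}$$

In the proof, nature mixes $G$ with exceptional values whose frequency and scale are both random. Seeing more exceptional values suggests that the best of them is closer to the top of the support. It also suggests that they are more frequent, which raises the benchmark. Under our prior these two effects cancel in the limit. Propositions 1 and 2 together determine the frontier.

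**Theorem 1** *Let $0<a\le1$ and $0\le r\le a$.*

*(i) If $r\le a\log(1/a)$, then for every $\delta\in(0,1)$ a clamped Pandora's rule attains $(a,r)$ without samples.*

*(ii) If $(a,r)$ is attainable with discount factor $\delta$ and $m$ samples, then*
$$r\le a\log(1/a)+(1-\delta)(m+1)\,a .$$

*Hence, without samples, $(a,r)$ is attainable for all $\delta$ if and only if $r\le a\log(1/a)$.*

Part (ii) covers randomized, adaptive policies that see the whole forecast distribution. It also shows that $o(1/(1-\delta))$ samples leave the limiting frontier unchanged.

**Monotone Hazard Rate Distributions.** Let $\mathcal F_{\rm mhr}$ consist of the distributions in $\mathcal F_{\rm arb}$ whose survival function is log-concave on $\mathbb R$. The proof of Theorem 1(ii) uses a point mass as the forecast. For a patient DM, every MHR forecast is equally hard.

**Theorem 2** *Fix $a\in[1/e,1)$, and let $\delta\to1$ with $(1-\delta)m\to0$.*

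*(i) Let $G_\delta\in\mathcal F_{\rm mhr}$ be arbitrary. A policy with ratio at least $a-o(1)$ under $G_\delta$ has worst-case ratio at most $a\log(1/a)+o(1)$ over $\mathcal F_{\rm arb}$, even if it is designed for $G_\delta$.*

*(ii) The static policy with $\lceil\log(1/a)/(1-\delta)\rceil$ explorations has worst-case ratio at least $a-o(1)$ over $\mathcal F_{\rm mhr}$, and at least $a\log(1/a)-o(1)$ over $\mathcal F_{\rm arb}$.*

In this limit, a DM who must keep a given worst-case guarantee gains nothing from a correct MHR forecast. A static policy that ignores the forecast does equally well. Taking $a=(e/(e+1))^2$ shows that the two main guarantees of Brown and Uru cannot be combined.

**Corollary 1** *For $\delta$ sufficiently close to $1$, a policy without a forecast or samples that guarantees $(e/(e+1))^2\approx53\%$ over $\mathcal F_{\rm mhr}$ guarantees less than $0.335<1/e$ over $\mathcal F_{\rm arb}$.*

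## 4 Attainable Ratios with Historical Samples

We now use the samples to set the threshold. Throughout this section, ties between observations are broken by independent uniform tags. Let $T_k$ be the first exploration that beats each of $k$ samples, with $T_0:=1$. For $k\ge1$, symmetry gives $\mathbb P(T_k>t)=k/(k+t)$ under every $F$. Define
$$m_\delta:=\min\Big\{k:\ \mathbb E[\delta^{T_k-1}]\le\frac1{1+\delta}\Big\}\ge1 .$$
The *record policy* stops at $\tau=T_k$. It draws $k\in\{m_\delta-1,m_\delta\}$ in advance, with probabilities chosen so that $\mathbb E[\delta^{\tau-1}]=1/(1+\delta)$.

**Proposition 3** *For $\delta\in(0,1)$, the record policy has ratio at least $1/(1+\delta)$ under every $F\in\mathcal F_{\rm arb}$. Moreover, $m_\delta\le\lceil1/(1-\delta)\rceil$. As $\delta\to1$, $(1-\delta)m_\delta$ converges to the unique solution $\beta^*\approx0.6101$ of*
$$\int_0^\infty\frac{\beta e^{-s}}{\beta+s}\,ds=\frac12 .$$

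The record policy never uses recall. Randomizing between it and Pandora's rule for the forecast is optimal, however many samples are available.

**Theorem 3** *Let $\delta\in(0,1)$, $0<a\le1$ and $0\le r\le a$. For every finite $m$, an attainable pair $(a,r)$ satisfies*
$$a+\delta r\le1 .$$
*If $m\ge m_\delta$, every such pair is attainable. In particular, $R_{\delta,m}=1/(1+\delta)$ for all $m\ge m_\delta$.*

**Fewer Samples.** With fewer samples, the first record tends to arrive too early, so we again impose a minimum search length. For integers $m,n\ge1$, let $\tau_n:=\max\{n,T_m\}$ and
$$A_{m,n}:=\mathbb E[\delta^{\tau_n-1}],\qquad B_{m,n}:=\mathbb E[\varepsilon(m+\tau_n)\delta^{\tau_n-1}] .$$

**Proposition 4** *For $\delta\in(0,1)$ and $m\ge1$,*
$$\max_{n\ge1}\min\{A_{m,n},B_{m,n}\}\le R_{\delta,m}\le\max_{n\ge1}B_{m,n}.$$

These bounds determine the marginal value of the first samples. They also show that, as $\delta\to1$, the record policy uses at most 8% more samples than any policy needs to reach $1/(1+\delta)$. Let $E_1:=\int_1^\infty s^{-1}e^{-s}ds\approx0.219384$.

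**Corollary 2** *Let $\delta\to1$ with $(1-\delta)m\to\beta\in(0,1)$. Then*
$$\limsup R_{\delta,m}\le(1-\beta)e^{\beta-1}+\beta e^{\beta}E_1 ,$$
*and the right side is less than $1/2$ at $\beta=0.566$. As $\beta\to0$, both $\liminf R_{\delta,m}$ and $\limsup R_{\delta,m}$ equal $1/e+E_1\beta+O(\beta^2)$.*

Two gaps remain. We do not locate the sample threshold within the interval from $0.566/(1-\delta)$ to $0.611/(1-\delta)$. For fixed $\delta$ and no samples, we determine the frontier only up to the additive term $(1-\delta)a$ in Theorem 1.

## Appendix: Proofs

### A.1 Two Lemmas

For $q\in[0,1]$, let $u(q):=(1-q)/(1-\delta q)$. For $q<1$ and integers $j\ge1$,
$$\frac{1-q^j}{u(q)}=1+\varepsilon(q+\dots+q^{j-1})-\delta q^j. \tag{5}$$

**Lemma 1** *If $\mathbb E[\delta^{\tau-1}\mathbf 1\{M_\tau>y\}]\ge r\,u(F(y))$ for all $y\ge0$, then $\tau$ has ratio at least $r$ under $F$.*

*Proof.* Let $T$ be the first exploration with value above $y$. Every stopping time $\tau'$ satisfies $\delta^{\tau'}\mathbf 1\{M_{\tau'}>y\}\le\delta^T$, and $\mathbb E\delta^T=\delta u(F(y))$. Integrating over $y$ gives $V_F^*\le\delta\int_0^\infty u(F(y))\,dy$. Integrating the hypothesis completes the proof. ∎

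**Lemma 2** *Let $k\ge1$ and $w_1,w_2,\ldots\ge0$. Suppose $w_j=0$ for $j<k$ and $w_{j+1}\le\delta w_j$ for $j>k$. Then, for all $q\in[0,1]$,*
$$\sum_j w_j(1-q^j)\ge u(q)\min\Big\{\sum_jw_j,\ \varepsilon\sum_j jw_j\Big\}.$$

*Proof.* The case $q=1$ is trivial. For $q<1$, (5) shows that the left side divided by $u(q)$ is a power series $P(q)$ with absolutely summable coefficients. We have $P(0)=\sum_jw_j$ and $P(1)=\varepsilon\sum_jjw_j$. Let $c$ be the smaller of these.

For $j\ge1$, the coefficient of $q^j$ is $\varepsilon\sum_{i>j}w_i-\delta w_j$. It is nonnegative for $j<k$. It is nonpositive for $j>k$, because then $\sum_{i>j}w_i\le w_j\delta/\varepsilon$. So the coefficients of $P-c$ are nonnegative up to some index $i\in\{k-1,k\}$ and nonpositive afterwards. Comparing term by term gives $P(q)-c\ge q^i(P(1)-c)\ge0$. ∎

Applying Lemma 2 to $w_j=\delta^{j-1}\mathbb P(N_x=j)$ and using (2), we obtain
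$$\mathbb E[\delta^{N_x-1}(1-q^{N_x})]\ge d(x)\min\{1,\varepsilon x\}\,u(q). \tag{6}$$
For integer $x$, this recovers the guarantee of Brown and Uru for static policies.

### A.2 Proof of Proposition 1

Let $\rho:=\kappa(x-1)d(x)$. Between integers $n$ and $n+1$, the derivative of $(x-1)d(x)$ has the sign of $1-\kappa(n-1)$. Since $\kappa(1/\varepsilon-1)=1$, the function is nondecreasing on $[1,1/\varepsilon]$. Hence $\rho\le d(1/\varepsilon)$, so $x'\ge1/\varepsilon\ge x$. Also, $x\le1/\varepsilon$ implies $\kappa(x-1)\le\varepsilon x$.

Let $T$ be the first exploration with value at least $\theta$. The rule stops at
$$\tau=\min\{N_{x'},\max\{N_x,T\}\}.$$

*Part (i).* We may assume $x>1$. Fix $y\ge0$ and let $q=F(y)$.

Suppose $y\ge\theta$. Then $M_{N_x}>y$ implies $\tau=N_x$. By (6),
$$\mathbb E[\delta^{\tau-1}\mathbf 1\{M_\tau>y\}]\ge\varepsilon x\,d(x)u(q)\ge\rho\,u(q).$$

Suppose $y<\theta$. Then $M_{N_{x'}}>y$ implies $M_\tau>y$, because either $\tau=N_{x'}$ or $M_\tau\ge\theta$. Since $\tau\le N_{x'}$ and $\varepsilon x'\ge1$, (6) gives the lower bound $d(x')u(q)=\rho\,u(q)$. Lemma 1 now applies.

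*Part (ii).* Here let $q:=\mathbb P(v<\theta)$. By (1) and $\theta\le V_F^*$, we have $\mathbb E(v-\theta)^+\ge\kappa\theta$. Therefore $q<1$ and
$$\mathbb E[v\mid v\ge\theta]\ge\theta+\frac{\kappa\theta}{1-q}=\frac{\theta}{\delta u(q)} .$$
Condition on $N_x=n$ and $N_{x'}=\ell\ge n$. The reward is at least $\delta^{\max\{n,T\}}v_T\mathbf 1\{T\le\ell\}$, and $v_T$ is independent of $T$. Moreover,
$$\mathbb E[\delta^{\max\{n,T\}}\mathbf 1\{T\le\ell\}]=\delta^n(1-q^n)+\delta u(q)\big((\delta q)^n-(\delta q)^\ell\big).$$
By (5), the conditional expected reward divided by $\theta$ is at least
$$\delta^{n-1}\big(1+\varepsilon(q+\dots+q^{n-1})\big)-(\delta q)^\ell\ \ge\ \delta^{n-1}+q^{\lfloor x\rfloor}\big(\varepsilon(n-1)\delta^{n-1}-\delta^\ell\big).$$
The inequality uses $n-1\le\lfloor x\rfloor\le\ell$. By (2), the expectation of the right side over $(n,\ell)$ is
$$d(x)+q^{\lfloor x\rfloor}\big(\varepsilon(x-1)d(x)-\delta\rho\big)=d(x).\qquad∎$$

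### A.3 Proof of Proposition 2

*Step 1: The prior.* Fix $\alpha\in(0,1)$ and $K,L>1$. Nature draws $p\sim\mathrm{Beta}(1+\alpha,b)$. Independently, it draws $s$ with Pareto density $\alpha L^\alpha s^{-\alpha-1}$ on $[L,\infty)$. Given $(p,s)$, each observation is independently of one of two types:

- With probability $1-p$, it is *ordinary* and is drawn from $G$.
- With probability $p$, it is *exceptional* and equals $\xi^K$, where $\xi$ is uniform on $(0,s)$.

This defines a distribution in $\mathcal F_{\rm arb}$. Let $V$ be its Pandora benchmark, and set
$$Z:=\frac{p\,s^K}{\kappa(K+1)},\qquad\eta:=K^{-1/2}.$$
Keeping only exceptional values with $\xi\ge(1-\eta)s$ in (1) gives
$$\kappa V\ge\kappa Z\big(1-(1-\eta)^{K+1}\big)-\eta V .$$
Thus $V\ge c_KZ$, where $c_K:=\kappa(1-(1-\eta)^{K+1})/(\kappa+\eta)$ tends to $1$ as $K\to\infty$. Let $\tau$ be the policy's stopping time. Averaging its guarantee over the prior yields
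$$r\,c_K\le\mathbb E[\delta^\tau M_\tau/Z]. \tag{7}$$

*Step 2: Ordinary values.* Let $Y_t$ be the largest $\xi$ among the first $t$ explorations, with $Y_t=0$ if none is exceptional. Then
$$\delta^\tau M_\tau\le\delta^\tau Y_\tau^K+\sum_{t\ge1}\delta^tv_t\mathbf 1\{v_t\text{ is ordinary}\}.$$
The sum contributes at most $\mu_G(K+1)L^{-K}\,\mathbb E[1/p]$ to (7), where $\mu_G$ is the mean of $G$. Since $\mathbb E[1/p]=(\alpha+b)/\alpha$, this contribution vanishes as $L\to\infty$.

*Step 3: Exceptional values.* Let $\mathcal H_t$ be generated by the policy's seed, the $m$ samples, the first $t$ explored values, and the types of these observations. Then $\tau$ is a stopping time for $(\mathcal H_t)$.

Suppose $j\ge1$ of the $m+t$ observations are exceptional, and let $\bar Y_t$ be their largest $\xi$. Given $\mathcal H_t$, the parameters $p$ and $s$ are independent. The law of $p$ is $\mathrm{Beta}(1+\alpha+j,\gamma+t-j)$. The law of $s$ is Pareto with shape $\alpha+j$ and lower endpoint $\max\{L,\bar Y_t\}$. Therefore
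$$\mathbb E[p^{-1}\mid\mathcal H_t]=\frac{\gamma+\alpha+t}{\alpha+j},\qquad \mathbb E[s^{-K}\mid\mathcal H_t]\le\frac{\alpha+j}{K+1}\,\bar Y_t^{-K}.$$
Set $Q_t:=Y_t/\bar Y_t$, with $Q_t:=0$ when $j=0$. The factors $\alpha+j$ cancel, and in all cases
$$\mathbb E[\delta^tY_t^K/Z\mid\mathcal H_t]\le\varepsilon(\gamma+\alpha+t)\delta^{t-1}Q_t^K .$$
Let $T$ be the first $t\ge1$ with $Q_t=1$. Then $Q_t=1$ exactly when $t\ge T$. Multiplying by $\mathbf 1\{\tau=t\}$, taking expectations and summing over $t$ gives
$$\mathbb E[\delta^\tau Y_\tau^K/Z]\le\sum_{t\ge1}\varphi_{\gamma+\alpha}(t)\,\mathbb P(T=t,\tau\ge t)+\sum_{t\ge1}\varepsilon(\gamma+\alpha+t)\delta^{t-1}\,\mathbb E[Q_t^K\mathbf 1\{Q_t<1\}]. \tag{8}$$
The law of $Q_t$ depends on neither $K$ nor $L$. By dominated convergence, the second sum vanishes as $K\to\infty$.

*Step 4: Coupling with $G$.* Draw a value from $G$ in advance for every position, and use it if that position is ordinary. Realize $S$ by running the policy on these draws with the same seed. Then $S$ is independent of the types and of the variables $\xi$.

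Let $O$ be the event that all samples are ordinary. On $O\cap\{T=t\}$, the first $m+t-1$ observations are ordinary, so $\tau\ge t$ if and only if $S\ge t$. Hence
$$\mathbb P(T=t,\tau\ge t)\le\mathbb P(T=t)-\mathbb P(O,T=t)\,\mathbb P(S<t). \tag{9}$$
The right side depends on neither $K$ nor $L$.

Put $g_i:=\mathbb E(1-p)^i$, which tends to $b/(b+i)$ as $\alpha\to0$. Then
$$\mathbb P(O,T=t)=g_{m+t-1}-g_{m+t}\to\frac{b}{(\gamma+t-1)(\gamma+t)} .$$
By exchangeability of the observations,
$$\mathbb P(T\le t)=\frac{t}{m+t}(1-g_{m+t})\to\frac t{\gamma+t}.$$
So the right side of (9) tends to $(m+b\,\mathbb P(S\ge t))/((\gamma+t-1)(\gamma+t))$.

Combine (7)–(9), and let $L\to\infty$, then $K\to\infty$, then $\alpha\to0$. The summable sequence $\varphi_{\gamma+1}(t)$ dominates the terms in the last limit. This proves (3).

*Step 5: Proof of (4).* Let $\varphi:=\varphi_\gamma(1)$. Bounding $\varphi_\gamma(t)$ by $\varphi$ in (3) and telescoping gives
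$$r\le\varphi-b\,\mathbb E\Big[\frac{\varphi}{\gamma+S}\Big]\le\varphi-\varepsilon b\,\mathbb E[\delta^{S-1}].$$
Finally, the inequalities $z\le e^{z-1}$ and $\delta\le e^{-\varepsilon}$ give $\varepsilon(k+\gamma)\delta^{k-1}\le e^{\varepsilon(\gamma+1)-1}$ for every $k\ge1$. ∎

### A.4 Proof of Theorem 1

*Part (i).* Use $\theta=V^*_{\hat F}$. If $a<d(1/\varepsilon)$, take $x=1/\varepsilon$. By Proposition 1(i), the ratio is then always at least $d(1/\varepsilon)>a\ge r$.

Otherwise, choose $x=n+f\in[1,1/\varepsilon]$ with $d(x)=a$. Since $1/\delta=1+\kappa$,
$$\log(1/a)=(n-1)\log(1+\kappa)+\log(1+\kappa f)\le\kappa(x-1).$$
By Proposition 1, the rule is $a$-consistent and $a\log(1/a)$-robust.

*Part (ii).* Let $h:=\varepsilon(m+1)$. If $\log(1/a)+h\ge1$, the claim follows from $r\le a$.

Otherwise, let both the forecast and $G$ be the point mass at $1$. Then $V_G^*=\delta$, so consistency requires $\mathbb E[\delta^{S-1}]\ge a$. Apply (4) with $\varepsilon b=1-h-\log(1/a)>0$. Its right side equals $a$, and therefore
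$$r\le a-\varepsilon ba=a\log(1/a)+ha .$$
The last statement of the theorem follows by taking $m=0$ and letting $\delta\to1$. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

For $G\in\mathcal F_{\rm mhr}$, let $V:=V_G^*$, $I(y):=\mathbb E(v-y)^+$ and $\mu:=I(0)$. The tail integral of a log-concave function is log-concave (Prékopa 1973), so $I$ is log-concave.

The survival function is positive near $0$, and hence continuous there by log-concavity. Thus $I'(0)=-1$ and $I(y)\le\mu e^{-y/\mu}$. By (1), $z:=V/\mu$ satisfies $\kappa z\le e^{-z}\le1/z$. It follows that $I(V)/I(0)=\kappa z\le\sqrt\kappa$. For $\eta\in(0,1)$, log-concavity now gives
$$I((1+\eta)V)\le\kappa^{1+\eta/2}V,\qquad I((1-\eta)V)\ge\kappa^{1-\eta/2}V. \tag{10}$$

*Part (i).* Let $S$ be the stopping time under $G=G_\delta$. We have
$$\delta^SM_S\le\delta^S(1+\eta)V+\sum_{t\ge1}\delta^t\big(v_t-(1+\eta)V\big)^+ .$$
By (10), the ratio under $G_\delta$ is at most $(1+\eta)\mathbb E[\delta^{S-1}]+\kappa^{\eta/2}$. Letting $\delta\to1$ and then $\eta\to0$ gives $\liminf\mathbb E[\delta^{S-1}]\ge a$.

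Let $r$ be the policy's worst-case ratio. Applying (4) with $\varepsilon b=w>0$ fixed gives $\limsup r\le e^{w-1}-wa$. Now let $w\downarrow1+\log a$.

*Part (ii).* Let $n$ be the number of explorations. Then $\kappa n\to\log(1/a)\in(0,1]$ and $\delta^n\to a$. The guarantee over $\mathcal F_{\rm arb}$ follows from (6) and Lemma 1.

For $G\in\mathcal F_{\rm mhr}$, (10) gives
$$\mathbb P(v>(1-\eta)V)\ge\frac{I((1-\eta)V)-I(V)}{\eta V}\ge\frac{\kappa(\kappa^{-\eta/2}-1)}{\eta}.$$
The right side multiplied by $n$ tends to infinity. So $\mathbb P(M_n>(1-\eta)V)\to1$ uniformly in $G$, and the ratio is at least $(1-\eta)a-o(1)$. Now let $\eta\to0$.

Corollary 1 follows from part (i), since $a\log(1/a)=0.3348\ldots$ at $a=(e/(e+1))^2$. ∎

### A.6 Proof of Proposition 3

The relative ranks of finitely many tagged i.i.d. observations are independent of their sorted values. Given $k$, the event $\{T_k=t\}$ depends only on the ranks of $k+t$ observations, and on this event the DM holds the largest of them. With $q=F(y)$, it follows that
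$$\mathbb E[\delta^{\tau-1}\mathbf 1\{M_\tau>y\}]=\sum_jw_j(1-q^j),\qquad w_j:=\mathbb E[\delta^{\tau-1}\mathbf 1\{k+\tau=j\}]. \tag{11}$$

For each $k\ge0$, $\mathbb P(T_k=t)$ is nonincreasing in $t\ge1$. Hence $w_j=0$ for $j<m_\delta$, and $w_{j+1}\le\delta w_j$ for $j>m_\delta$.

By construction, $\sum_jw_j=1/(1+\delta)$. The identity $(k+t)\mathbb P(T_k=t)=\mathbb P(T_k\ge t)$ gives
$$\varepsilon\sum_jjw_j=\varepsilon\sum_{t\ge1}\delta^{t-1}\mathbb P(\tau\ge t)=1-\mathbb E\delta^\tau=\frac1{1+\delta}.$$
Lemmas 1 and 2 give the guarantee.

For $k\ge1$, the condition that defines $m_\delta$ is equivalent to
$$1-\mathbb E\delta^{T_k}=\sum_{t\ge0}\varepsilon\delta^t\frac k{k+t}\ge\frac1{1+\delta}.$$
The sum increases with $k$. By Jensen's inequality it is at least $k/(k+\delta/\varepsilon)$, so the condition holds for $k\ge1/\varepsilon$.

If $\delta\to1$ and $\varepsilon k\to\beta>0$, the sum converges to $\int_0^\infty\beta e^{-s}/(\beta+s)\,ds$. This integral increases continuously and strictly from $0$ to $1$ in $\beta$. Hence $\varepsilon m_\delta\to\beta^*$. ∎

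### A.7 Proof of Theorem 3

*Necessity.* We adapt the two-point example of Brown and Uru. For $\sigma\in(0,1)$, let the forecast put probability $\sigma$ on the high value $\sigma^{-2}$ and probability $1-\sigma$ on $1$. Let $S$ be the stopping time with this forecast when every observation equals $1$. Robustness against the point mass at $1$ gives $\mathbb E[\delta^{S-1}]\ge r$.

Now let the forecast be correct, and let $T$ be the first exploration with the high value. Some sample is high with probability at most $m\sigma$. Therefore
$$\mathbb P(T=t,\tau\ge t)\le\sigma\big(\mathbb P(S\ge t)+m\sigma\big).$$
Since $\sum_{t\ge1}\delta^t\mathbb P(S\ge t)=(1-\mathbb E\delta^S)/\kappa$, the expected reward is at most
$$1+\sigma^{-2}\sum_{t\ge1}\delta^t\,\mathbb P(T=t,\tau\ge t)\le1+\frac{1-\delta r+m\sigma}{\kappa\sigma}.$$
By (1), the benchmark is at least $1/(\sigma(\kappa+\sigma))$. Dividing and letting $\sigma\to0$ gives $a\le1-\delta r$.

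*Sufficiency.* The inequalities $r\le a$ and $a+\delta r\le1$ imply $(1+\delta)r\le1$. Run the record policy with probability $(1+\delta)r$, and otherwise run Pandora's rule for the forecast. By Proposition 3, the ratio is always at least $r$. If the forecast is correct, it is at least
$$r+1-(1+\delta)r=1-\delta r\ge a .\qquad∎$$

### A.8 Proofs of Proposition 4 and Corollary 2

The event $\{\tau_n=t\}$ depends only on ranks, and on this event the DM holds the largest of the $m+t$ observations. So (11) holds with $k=m$ and $\tau=\tau_n$. The weights vanish for $j<m+n$ and satisfy $w_{j+1}\le\delta w_j$ for $j>m+n$. Lemmas 1 and 2 give the lower bound in Proposition 4.

For the upper bound, let $b\to0$ in (3) to obtain $R_{\delta,m}\le\mathbb E\,\varphi_m(T_m)$. The sequence $(k+m)\delta^{k-1}$ is nondecreasing up to $n^*:=\max\{1,\lfloor1/\varepsilon\rfloor-m\}$ and decreasing afterwards. The maximum that defines $\varphi_m(t)$ is therefore attained at $\max\{t,n^*\}$, and
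$$R_{\delta,m}\le\mathbb E\,\varphi_m(T_m)=B_{m,n^*}.$$
This proves Proposition 4.

Now let $\delta\to1$, $\varepsilon m\to\beta$ and $\varepsilon n\to t$. Then $\varepsilon T_m$ converges in distribution to a variable with survival function $\beta/(\beta+s)$. The quantities $A_{m,n}$ and $B_{m,n}$ are expectations of functions of $\varepsilon\tau_n$ that converge uniformly to $e^{-s}$ and $(\beta+s)e^{-s}$, respectively. Hence
$$A_{m,n}\to e^{-t}-J(\beta,t),\qquad B_{m,n}\to te^{-t}+J(\beta,t),\qquad J(\beta,t):=\int_t^\infty\frac{\beta e^{-s}}{\beta+s}\,ds .$$
We have $\varepsilon n^*\to1-\beta$ and $J(\beta,1-\beta)=\beta e^\beta E_1$, which gives the upper bound in Corollary 2. This bound equals $0.4998\ldots$ at $\beta=0.566$, and it is $1/e+E_1\beta+O(\beta^2)$ as $\beta\to0$.

For the matching lower bound at small $\beta$, take $t=1-2\beta$. The limit of $B_{m,n}$ is $1/e+E_1\beta+O(\beta^2)$. The limit of $A_{m,n}$ is $1/e+(2/e-E_1)\beta+O(\beta^2)$, which is larger for small $\beta$ because $E_1<1/e$. ∎
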